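# Submodular Clustering under Matroid Constraints: The Exact Threshold for Rapidly Decaying Service

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodular clustering, one chooses a set $S$ of candidate centers in a metric space to maximize $\sum_{p\in P}\phi(d(S,p))$, where $\phi$ is non-increasing. Banihashem et al. determined when the ratio $1-1/e$ can be beaten under a cardinality constraint, and left open by how much. We study this question under an arbitrary matroid constraint. Let $\eta=\inf_x\phi(3x)/\phi(x)$, the infimum being over rational distances. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove that the approximation threshold for randomized polynomial-time algorithms is exactly $1-(1-\eta)/e$ whenever $\eta$ is at most a small absolute constant, and is $1-1/e+\Theta(\eta)$ for every $\phi$. Under a cardinality constraint with every point allowed as a center, the threshold is instead $1-1/e+\Theta(\gamma)$, where $\gamma=\inf_x\phi(2x)/\phi(x)$.

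Our main tool is a rounding scheme for general matroids. Up to an arbitrarily small error, it misses every set of fractional mass at most $3/2$ with at most the Poisson probability, and it does strictly better on sets that are concentrated in prescribed groups.

## 1 Introduction

Many tasks in machine learning ask for a few representatives that lie close to most of the data. The representatives often have to satisfy more than a bound on their number. A summary may have a quota for each demographic group, and a set of sensors may have a limit for each device type. Matroids are the standard model for such constraints.

*Submodular clustering* [BHP20, BBE+26] scores a set of representatives using a non-increasing *service function* $\phi:\mathbb R^{\ge0}\to\mathbb R^{\ge0}$. Given points $P$ and candidate centers $\mathcal U$ in a metric space, the task is to find a feasible $S\subseteq\mathcal U$ that maximizes

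$$f(S)=\sum_{p\in P}\phi(d(S,p)).$$

Since $f$ is monotone and submodular, the ratio $1-1/e$ is achievable under any matroid constraint [CCPV11].

Banihashem, Bateni, Esfandiari, Goudarzi and Hajiaghayi [BBE+26] asked when the metric allows more. The answer involves the decay parameters

$$\gamma_\phi=\inf_{x\in\mathbb Q_{>0}}\frac{\phi(2x)}{\phi(x)},\qquad \eta_\phi=\inf_{x\in\mathbb Q_{>0}}\frac{\phi(3x)}{\phi(x)},$$

where $0/0=1$. They satisfy $\gamma_\phi^2\le\eta_\phi\le\gamma_\phi$. Under a cardinality constraint, Banihashem et al. proved that $1-1/e$ can be beaten by a constant if and only if $\gamma_\phi>0$, unless $\mathrm P=\mathrm{NP}$. For continuous $\phi$, their analysis of greedy gains $\Omega(\eta_\phi^2)$, while their hardness result allows a gain of up to $\gamma_\phi/e$. They left this gap open. Their algorithm is also specific to cardinality constraints, since greedy guarantees only $1/2$ for submodular maximization over a matroid.

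**Open Question.** *By how much can $1-1/e$ be beaten, and does the gain survive a matroid constraint?*

### 1.1 Our contributions

By the *threshold* of a problem we mean the supremum of the ratios that randomized polynomial-time algorithms achieve in expectation.

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $\eta_0>0$ such that, for every fixed $\phi$ in the model of Section 3 with $\eta_\phi\le\eta_0$, the threshold of submodular clustering under a matroid constraint is exactly*

$$1-\frac{1-\eta_\phi}{e}.$$

*For every $\phi$ in that model, the threshold is $1-1/e+\Theta(\eta_\phi)$, with absolute implied constants.*

Thus the dichotomy of [BBE+26] holds for general matroids. Moreover, when $\eta_\phi\le\eta_0$, a general matroid is no harder to handle than a cardinality constraint. Theorem 1 follows from the next two statements, because $\min\{\eta_\phi,\eta_0\}\ge\eta_0\eta_\phi$.

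**Theorem 2.** *Let $\eta_0=10^{-12}$. For every fixed $\phi$ in the model of Section 3, there is a randomized algorithm that takes an instance with an arbitrary matroid and an $\epsilon>0$, runs in time polynomial in the input size and $1/\epsilon$, and returns a base $S$ with*

$$\mathbb E f(S)\ge\Big(1-\frac{1-\min\{\eta_\phi,\eta_0\}}{e}-\epsilon\Big)\mathrm{OPT}.$$

**Theorem 3.** *If $\eta_\phi<1$ and $0<\epsilon<(1-\eta_\phi)/e$, then it is NP-hard to achieve the ratio $1-(1-\eta_\phi)/e+\epsilon$, even under a cardinality constraint.*

Theorem 3 follows from the classical reduction of Guha and Khuller [GK99]. Its instances do not allow the points themselves to be centers. The hardness result of [BBE+26] does allow this, and we show that in that setting their bound has the right order.

**Theorem 4.** *There is an absolute constant $c_1>0$ such that, for every fixed $\phi$ in the model of Section 3, submodular clustering with a cardinality constraint and $P\subseteq\mathcal U$ has a randomized polynomial-time $(1-1/e+c_1\gamma_\phi)$-approximation.*

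Together with [BBE+26, Theorem 3], this gives the threshold $1-1/e+\Theta(\gamma_\phi)$ in that setting, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For example, take $\phi(x)=1/(1+x^s)$, so that $\gamma_\phi=2^{-s}$ and $\eta_\phi=3^{-s}$. Under a matroid constraint, the best possible gain over $1-1/e$ is $\Theta(3^{-s})$, and it is exactly $3^{-s}/e$ for $s\ge26$. In the setting of Theorem 4 it is $\Theta(2^{-s})$.

Both algorithms rest on the following rounding theorem, which does not involve a metric.

**Theorem 5.** *Let $c_0=5\cdot10^{-11}$. Let $y$ be a rational point in the base polytope of a matroid on $\mathcal U$, let $\mathcal Q$ be a family of disjoint subsets with $y(Q)\le1$ for each $Q\in\mathcal Q$, and let $0<\delta<1$. In time polynomial in the input size and $1/\delta$, one can sample a base $S$ such that, for every $Z\subseteq\mathcal U$:*

*(a) $\Pr[S\cap Z=\varnothing]\le e^{-3y(Z)/4}+\delta$;*

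*(b) if $y(Z)\le3/2$, then $\Pr[S\cap Z=\varnothing]\le e^{-y(Z)}-c_0\sum_{Q\in\mathcal Q}y(Z\cap Q)^2+\delta$.*

Standard matroid rounding gives (b) without the middle term. Theorem 5 gains that term while losing only $\delta$ on sets that are spread over many groups. This is what makes an exact threshold possible.

**Remark 6.** The constants are very small and have not been optimized. We do not determine the exact threshold when $\eta_\phi>\eta_0$. The infima defining $\gamma_\phi$ and $\eta_\phi$ range over rationals because input distances are rational. For continuous $\phi$ they equal the infima over the reals.

## 2 Related work

**Clustering.** Chudak and Shmoys [CS03] introduced the rounding in which a point misses its own ball with probability at most $1/e$ and then has a backup center within three times its radius. Harris et al. [HLP+18] developed such guarantees for individual points. We form our groups in the same way.

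For $k$-median, the hardness bound is $1+2/e$ [GK99, JMS02]. A recent manuscript [Ope26] matches it, building on the iterative rounding of [BGH+26]; see also [HMM26]. These algorithms do not handle matroids. For matroid median, the best published polynomial-time ratio we know is about $7.081$ [KLS18], and $1+2/e+\epsilon$ is known in fixed-parameter time [FPT26].

**Submodular optimization.** Sviridenko, Vondrák and Ward [SVW17] obtain the ratio $1-c/e-\epsilon$ over a matroid for functions of curvature $c$. Our threshold has this form with $c=1-\eta_\phi$. Their theorem does not imply ours, because two candidate centers that serve every point equally already give $f$ curvature $1$.

**Dependent rounding.** Swap rounding [CVZ10] gives negative correlation in every matroid. Bansal, Srinivasan and Svensson [BSS16] introduced *strong* negative correlation inside prescribed groups, for assignments of jobs to machines. Theorem 5 is in that spirit, but applies to all matroids and controls sets that cut across the groups.

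We use maximum-entropy distributions [AGM+10, SV14], their log-concavity [AOV18], and the sampler of [ALOV19]. Revealing a random base one element at a time is a localization process in the sense of [CE22]. The formula for correlated bits in Section A.3 is the standard one for noise stability [OD14].

## 3 Preliminaries

**Problem setting.** The finite sets $P$ and $\mathcal U$ are given with rational distances, and $n=|\mathcal U|$. A matroid on $\mathcal U$ is given by an independence oracle, and $\mathrm{OPT}$ is the largest value of $f$ on an independent set. We delete all loops and assume that the rank is positive. In particular, $\phi(d(i,p))\le\mathrm{OPT}$ for all $i\in\mathcal U$ and $p\in P$.

The function $\phi$ is fixed, and can be evaluated to relative error $2^{-b}$ in time polynomial in $b$ and the length of the argument.

**Matroids.** For $\theta\in\mathbb R^{\mathcal U}$, let $\mu_\theta$ be the distribution on bases with $\mu_\theta(B)\propto\exp(\sum_{i\in B}\theta_i)$. We use three published results.

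**Fact 7** ([AOV18]). *For every matroid, the polynomial $\sum_B\prod_{i\in B}z_i$, summed over the bases, is log-concave on the positive orthant.*

**Fact 8** ([ALOV19]). *For every matroid given by an independence oracle, $\mu_\theta$ can be sampled to total variation error $\delta$ in time polynomial in $n$, $\|\theta\|_\infty$ and $\log(1/\delta)$.*

**Fact 9** ([CVZ10]). *Given $x$ as a convex combination of bases, swap rounding returns in polynomial time a random base $S$ with $\Pr[S\cap Z=\varnothing]\le\prod_{i\in Z}(1-x_i)$ for every $Z$.*

**Notation.** We write $y(A)=\sum_{i\in A}y_i$. For $p\in P$ and a *level* $v>0$, let $Z_p(v)=\{i\in\mathcal U:\phi(d(i,p))\ge v\}$. Then

$$\phi(d(S,p))=\int_0^\infty\mathbb 1\{S\cap Z_p(v)\ne\varnothing\}\,dv.\tag{1}$$

For $y$ in the base polytope, put

$$F_p(v)=\min\{1,y(Z_p(v))\},\qquad L_p=\int_0^\infty F_p(v)\,dv.$$

The number $L_p$ is the maximum of $\sum_i\phi(d(i,p))x_{ip}$ subject to $0\le x_{ip}\le y_i$ and $\sum_ix_{ip}\le1$. Maximizing $\sum_pL_p$ over $y$ is therefore a linear program, and its value is at least $\mathrm{OPT}$. For any $\delta>0$, the ellipsoid method finds a $y$ with $\sum_pL_p\ge(1-\delta)\mathrm{OPT}$.

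## 4 Overview of proof

**Recap: cardinality constraints.** Suppose a point has one unit of fractional mass at distance $r$, and $\phi(r)=1$. Clustered rounding selects disjoint groups of unit mass and opens exactly one center in each. The point receives service $1$ with probability at least $1-1/e$. Otherwise a neighboring group gives it service at least $\phi(3r)\ge\eta_\phi$. Its expected service is at least $1-(1-\eta_\phi)/e$.

**The obstacle.** The groups form a second matroid, and satisfying both matroids can create positive correlation. Suppose a base consists of one of $a,a'$ and one of $b,b'$, and $y\equiv1/2$. If we also require exactly one center from each of $\{a,b\}$ and $\{a',b'\}$, the only choices are $\{a,b'\}$ and $\{a',b\}$. Each of these sets has unit mass, and one of them is missed with probability at least $1/2>1/e$.

**Paying for failed backups.** We therefore allow backups to fail. If a point's ball meets $J$ earlier groups, then the ball of three times the radius has mass $\Omega(J)$. Failure costs $\eta_\phi e^{-\Omega(J)}$. On the other hand, Theorem 5(b) improves the probability of hitting the original ball by $\Omega(1/J)$. When $\eta_\phi$ is small, this gain covers the cost for every $J$.

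**Proof outline.** To prove Theorem 5, we draw two bases from a distribution $\mu_\theta$ whose marginals are close to $y$, and merge them by swap rounding. Each base is grown one element at a time, driven partly by one Poisson clock per group. The clocks of the two samples are negatively correlated.

Each sample still has law $\mu_\theta$. To first order, the coupling lowers the probability of missing any given set by a sum of squares. The difficulty is that the matroid may cancel this gain and leave a loss at second order. Log-concavity shows that the matroid can interfere only to the extent that a single sample already beats the Poisson bound. Sections A.1 and A.2 quantify that slack, and Section A.3 charges the interference to it.

**Hardness of approximation.** We encode Max $k$-Cover so that covered elements are at distance $x$ from the solution and uncovered elements are at distance $3x$ (Section B).

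## References

[AGM+10] A. Asadpour, M. Goemans, A. Mądry, S. Oveis Gharan, A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *SODA*, 2010.

[ALOV19] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*, 2019.

[AOV18] N. Anari, S. Oveis Gharan, C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. *FOCS*, 2018.

[BBE+26] K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, M. Hajiaghayi. Submodular clustering beyond $1-1/e$. *NeurIPS*, 2026.

[BGH+26] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046.

[BHP20] A. Backurs, S. Har-Peled. Submodular clustering in low dimensions. arXiv:2004.05494.

[BSS16] N. Bansal, A. Srinivasan, O. Svensson. Lift-and-round to improve weighted completion time on unrelated machines. *STOC*, 2016.

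[CCPV11] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[CE22] Y. Chen, R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

[CS03] F. Chudak, D. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. *SIAM J. Comput.*, 2003.

[CVZ10] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

[Fei98] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

[FPT26] A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. arXiv:2612.42921.

[GK99] S. Guha, S. Khuller. Greedy strikes back: Improved facility location algorithms. *J. Algorithms*, 1999.

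[HLP+18] D. Harris, S. Li, T. Pensyl, A. Srinivasan, K. Trinh. Approximation algorithms for stochastic clustering. arXiv:1809.02271.

[HMM26] M. Hajiaghayi, M. Mahdian, V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229.

[JMS02] K. Jain, M. Mahdian, A. Saberi. A new greedy approach for facility location problems. *STOC*, 2002.

[KLS18] R. Krishnaswamy, S. Li, S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. *STOC*, 2018.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Ope26] OpenAI. The approximation threshold for metric $k$-median. Manuscript, github.com/openai/math, 2026.

[SV14] M. Singh, N. Vishnoi. Entropy, optimization and counting. *STOC*, 2014.

[SVW17] M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.

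## A Improved approximation ratio

In Sections A.1–A.3 we fix $\mu=\mu_\theta$, let $X\sim\mu$, and let $y$ be the exact vector of marginals of $X$. Section C deals with finding $\theta$ and with numerical errors.

### A.1 Preliminary tools

For an independent set $I$, define

$$y^I_j=\Pr[j\in X\setminus I\mid I\subseteq X].$$

Thus $y^\varnothing=y$. Sums over $j$ at the state $I$ include only elements with $y^I_j>0$. For these elements, $I+j$ is independent.

**Lemma 10.** *Fix an independent set $I$ and a set $A$. Put $D_j=y^I(A)-y^{I+j}(A)$ and $s=\sum_{j\in A}y^I_jD_j$. Then*

$$\sum_jy^I_jD_j=y^I(A),\qquad \sum_jy^I_jD_j^2\le s\le\min\{y^I(A),\,y^I(A)^2\}.$$

*Moreover, $\mathbb E\,z^{|X\cap A|}\le e^{-(1-z)y(A)}$ for every $z>0$.*

*Proof.* Let $X'$ have the law of $X\setminus I$ given $I\subseteq X$, and let $G(z)=\mathbb E\prod_{i\in X'}z_i$. Up to scaling, $G$ is the base polynomial of the matroid obtained by contracting $I$, with its variables rescaled. It is log-concave by Fact 7.

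Let $R=-\nabla^2\log G(\mathbf 1)$ and $Y=\operatorname{diag}(y^I)$, both restricted to the support of $y^I$. Differentiation gives

$$R_{jj}=(y^I_j)^2,\qquad R_{ij}=y^I_iy^I_j-\Pr[i,j\in X']\quad(i\ne j).$$

Hence $R=Y-\operatorname{Cov}(\mathbf 1_{X'})$, and so $0\preceq R\preceq Y$. Since $|X'|$ is constant, $R\mathbf 1=y^I$.

The formulas for the entries of $R$ show that $y^I_jD_j=(R\mathbf 1_A)_j$. Summing over all $j$ gives the first identity, and summing over $j\in A$ gives $s=\mathbf 1_A^{\top}R\mathbf 1_A$.

The eigenvalues of $Y^{-1/2}RY^{-1/2}$ lie in $[0,1]$. Therefore $RY^{-1}R\preceq R$, which gives $\sum_jy^I_jD_j^2\le s$. The two upper bounds on $s$ follow from $R\preceq Y$ and $R_{ij}\le y^I_iy^I_j$.

For the last claim, take $I=\varnothing$ and bound the concave function $\log G$ by its tangent at $\mathbf 1$. □

The *growth process* $(I_t)_{t\ge0}$ is the Markov chain that starts at $\varnothing$ and moves from $I$ to $I+j$ at rate $y^I_j$. We write $y_t$ for $y^{I_t}$.

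**Lemma 11.** *The growth process ends at a base with law $\mu$. For every set $A$,*

$$\mathbb E|I_t\cap A|\le t\,y(A),\qquad \mathbb E\,y_t(A)=e^{-t}y(A),\qquad \mathbb E\big[y_t(A)^2\big]\le e^{-t}y(A)^2.$$

*Proof.* Draw $X\sim\mu$ and reveal its elements at independent exponential times of rate $1$. All bases have the same size. So, given a history in which the set $I$ has been revealed, $X$ has law $\mu$ conditioned on $I\subseteq X$. The revealed set is therefore the growth process. This proves everything except the last inequality.

By Lemma 10, the generator of the chain applied to $y^I(A)^2$ equals

$$-2y^I(A)^2+\sum_jy^I_jD_j^2\le-y^I(A)^2,$$

which gives the last inequality. □

### A.2 A potential for one sample

Fix a set $Z$ with $y(Z)\le2$. Define

$$\psi(x)=\begin{cases}e^{-x},&0\le x\le1,\\ \big(1+(2-x)^2\big)/(2e),&1\le x\le2,\\ 1/(2e),&x\ge2.\end{cases}$$

This function is convex, continuously differentiable and $1$-Lipschitz, and its values lie in $[1/(2e),1]$. Write $\hat x=\min\{x,1\}$. Checking the three pieces gives

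$$\psi+\psi'\ge0,\qquad 2\psi(x)+\psi'(x)\ge\tfrac34e^{-\hat x},\qquad \psi''(x)\le e^{-\hat x}\ \ (x\ne2).\tag{2}$$

For a state $I$, let

$$\omega(I)=2^{-|I\cap Z|},\qquad m(I)=\tfrac12y^I(Z),\qquad \Phi(I)=\omega(I)\,\psi(m(I)).$$

Then $\Phi(\varnothing)=e^{-y(Z)/2}$, and $\Phi(B)=2^{-|B\cap Z|}$ for every base $B$.

We omit the argument $I$ when it is clear. Put $\ell_j=m(I)-m(I+j)$ and $\tau=\frac12\sum_{j\in Z}y^I_j\ell_j$. Lemma 10 gives

$$\sum_jy^I_j\ell_j=m,\qquad \sum_jy^I_j\ell_j^2\le\tau\le m/2.\tag{3}$$

Let $\kappa(I)=\sum_jy^I_j\big(\Phi(I)-\Phi(I+j)\big)$ be the expected rate at which the potential decreases.

**Lemma 12.** *In every state, $\kappa\ge\omega\tau/100\ge0$.*

*Proof.* By definition,

$$\frac{\Phi(I+j)-\Phi(I)}{\omega}=\psi(m-\ell_j)-\psi(m)-\tfrac12\mathbb 1\{j\in Z\}\,\psi(m-\ell_j).\tag{4}$$

Since $\ell_j\le m$, for $u\in[0,1]$ we have $\min\{m-u\ell_j,1\}\ge(1-u)\hat m\ge\hat m-u$. Taylor's formula, (2) and $\int_0^1(1-u)e^u\,du=e-2$ now give

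$$0\le\psi(m-\ell_j)-\psi(m)+\psi'(m)\ell_j\le(e-2)e^{-\hat m}\ell_j^2.$$

Apply the upper bound to the first occurrence of $\psi(m-\ell_j)$ in (4), and the lower bound to the second. Summing with weights $y^I_j$ and using (3), we obtain

$$\begin{aligned}
\kappa/\omega&\ge m\big(\psi(m)+\psi'(m)\big)-\psi'(m)\tau-(e-2)e^{-\hat m}\tau\\
&\ge\tau\big(2\psi(m)+\psi'(m)-(e-2)e^{-\hat m}\big)&&(m\ge2\tau\text{ and }\psi+\psi'\ge0)\\
&\ge\tau e^{-\hat m}\big(\tfrac{11}4-e\big)\ge\tau/100&&(\text{Equation (2)}).\qquad\square
\end{aligned}$$

Set $T=1/25$, and define

$$\Lambda_t=\int_0^t\kappa(I_u)\,du,\qquad g=\mathbb E\Lambda_T.$$

The number $g$ is the slack mentioned in Section 4. The process $N_t=\Phi(I_t)+\Lambda_t$ is a martingale. Since $0\le\Phi\le1$, the expectation of $\Lambda_T-\Lambda_t$ given the history up to time $t$ is at most $1$. Therefore

$$\mathbb E\,\Phi(I_T)=e^{-y(Z)/2}-g,\qquad \mathbb E\Lambda_T^2=2\,\mathbb E\int_0^T\kappa(I_t)(\Lambda_T-\Lambda_t)\,dt\le2g.\tag{5}$$

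### A.3 Coupling two samples

Let $\mathcal Q$ be a family of disjoint groups with $y(Q)\le2$, and put $V=\sum_Qy(Z\cap Q)^2$.

**Clocks.** For $j$ in a group $Q$, let $q^I_j=y^I_j/\max\{1,y^I(Q)\}$. For $j$ in no group, let $q^I_j=0$. Give each group and each element an independent Poisson clock of rate $1$. At the state $I$:

- When the clock of a group $Q$ rings, add at most one element, choosing $j\in Q$ with probability $q^I_j$.
- When the clock of an element $j$ rings, add $j$ with probability $y^I_j-q^I_j$.

Element $j$ is added at total rate $y^I_j$, so this is the growth process.

Let $\sigma_Q\in\{0,1\}$ record whether the clock of $Q$ rings by time $T$. These bits are independent and have mean $\beta=1-e^{-T}$. Note that $T/2\le\beta(1-\beta)\le T$.

**The rounding.** Let $\rho=1/20000$.

1. Independently for each group, draw two bits $\sigma^1_Q,\sigma^2_Q$, each of mean $\beta$, with correlation $-\rho$. This is possible because $\rho\le\beta/(1-\beta)\le1$.
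2. For $a=1,2$, run the process above conditioned on $\sigma=\sigma^a$, and let $X_a$ be the resulting base. Given the bits, the two runs are independent.
3. Apply swap rounding to $(\mathbf 1_{X_1}+\mathbf 1_{X_2})/2$ and output the resulting base $S$.

The procedure does not depend on $Z$, and each of $X_1,X_2$ has law $\mu$. To analyze it, we study the function

$$H(\sigma)=\mathbb E[\Phi(I_T)\mid\sigma]$$

of a single run. By (4), the expected change in $\Phi$ when the clock of $Q$ rings at the state $I$ is $b_Q-a_Q$, where

$$a_Q=\frac\omega2\sum_{j\in Z\cap Q}q^I_j\,\psi(m-\ell_j),\qquad b_Q=\omega\sum_{j\in Q}q^I_j\big(\psi(m-\ell_j)-\psi(m)\big).$$

The term $a_Q\ge0$ is the direct effect of possibly hitting $Z$. The term $b_Q$ is the interference from the matroid. Let $E_Q(t)$ be the event that the clock of $Q$ has not rung before time $t$.

**Lemma 13.** *We have*

$$\sum_Q\mathbb E\int_0^Ta_Q(I_t)^2\,dt\le\frac{TV}4,\qquad \sum_Q\mathbb E\int_0^Tb_Q(I_t)^2\,dt\le100g.$$

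*Also, $\mathbb E[\mathbb 1_{E_Q(t)}\,a_Q(I_t)]\ge y(Z\cap Q)/(32e)$ for every $Q$ and every $t\le T$.*

*Proof.* Since $a_Q(I_t)\le y_t(Z\cap Q)/2$, the first bound follows from Lemma 11.

For the second, recall that $\psi$ is $1$-Lipschitz, $\omega\le1$ and $\sum_{j\in Q}q^I_j\le1$. Cauchy–Schwarz gives $b_Q^2\le\omega\sum_{j\in Q}y^I_j\ell_j^2$. The groups are disjoint, so $\sum_Qb_Q^2\le\omega\tau\le100\kappa$ by (3) and Lemma 12.

For the last claim, call the run *good* if $E_Q(t)$ holds, $I_t\cap Z=\varnothing$, and $y_t(Q)\le4$. The first two conditions fail with probability at most $t$ and $2t$, respectively. By Lemma 11, $y_t(Q)$ has mean at most $2$ and variance at most $4(e^{-t}-e^{-2t})\le4t$. So the third fails with probability at most $t$, by Chebyshev's inequality.

Let $z=y(Z\cap Q)$. Lemma 11 and Cauchy–Schwarz give

$$\mathbb E[\mathbb 1_{\rm good}\,y_t(Z\cap Q)]\ge e^{-t}z-z\sqrt{4t}\ge z/2.$$

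In a good run, the state $I=I_t$ has $\omega=1$ and $q^I_j\ge y^I_j/4$ for $j\in Q$. Since $\psi\ge1/(2e)$, we then have $a_Q(I_t)\ge y_t(Z\cap Q)/(16e)$. □

Let $\chi_Q=(\sigma_Q-\beta)/\sqrt{\beta(1-\beta)}$. The products $\chi_{\mathcal A}=\prod_{Q\in\mathcal A}\chi_Q$, for $\mathcal A\subseteq\mathcal Q$, form an orthonormal basis of the functions of $\sigma$. Write

$$\widehat H(\mathcal A)=\mathbb E[H\chi_{\mathcal A}],\qquad W=\sum_Q\widehat H(\{Q\})^2.$$

**Lemma 14.** *$\operatorname{Var}H\le TV/2+300g$, and $W\ge TV/20000-242g$.*

*Proof.* Let $\xi$ be a function of $\sigma$ with mean zero. Its conditional expectation given the history up to time $t$ is a bounded martingale of finite variation, which jumps only when a group clock rings. Let $u_Q(t)$ be the jump it would make if the clock of $Q$ rang at time $t$.

The covariance of two bounded martingales of finite variation is the expected sum of the products of their jumps. The clocks have rate $1$, so

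$$\mathbb E\xi^2=\sum_Q\mathbb E\int_0^Tu_Q(t)^2\,dt,\qquad \mathbb E[\xi N_T]=\sum_Q\mathbb E\int_0^Tu_Q(t)\,(b_Q-a_Q)(I_t)\,dt.\tag{6}$$

We also have $\mathbb E[\xi H]=\mathbb E[\xi\,\Phi(I_T)]=\mathbb E[\xi N_T]-\mathbb E[\xi\Lambda_T]$.

*The variance.* Take $\xi=H-\mathbb EH$. Cauchy–Schwarz, (5), (6) and Lemma 13 give

$$\sqrt{\operatorname{Var}H}\le\sqrt{TV/4}+\sqrt{100g}+\sqrt{2g}.$$

Squaring gives the first claim, since $2(10+\sqrt2)^2\le300$.

*The weight at degree one.* Take $\xi=\sigma_Q-\beta$. Then $u_Q(t)=e^{-(T-t)}\mathbb 1_{E_Q(t)}$, and the jumps for all other groups vanish. Hence

$$\widehat H(\{Q\})=\frac{B_Q-A_Q}{\sqrt{\beta(1-\beta)}}-\mathbb E[\chi_Q\Lambda_T],$$

where $A_Q=\mathbb E\int_0^Tu_Q(t)a_Q(I_t)\,dt$ and $B_Q=\mathbb E\int_0^Tu_Q(t)b_Q(I_t)\,dt$. Lemma 13 gives

$$A_Q\ge\frac{Te^{-T}}{32e}\,y(Z\cap Q)\ge\frac{T}{100}\,y(Z\cap Q),\qquad \sum_QB_Q^2\le100\,Tg.$$

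Bessel's inequality and (5) give $\sum_Q\big(\mathbb E[\chi_Q\Lambda_T]\big)^2\le2g$. By the triangle inequality in $\mathbb R^{\mathcal Q}$,

$$\frac{\sqrt{TV}}{100}\le\sqrt W+\sqrt{200g}+\sqrt{2g}=\sqrt W+\sqrt{242g}.$$

Squaring gives $TV/10^4\le2W+484g$. □

**Lemma 15.** *For every $Z$, the rounding satisfies $\Pr[S\cap Z=\varnothing]\le e^{-3y(Z)/4}$. If $y(Z)\le2$, it also satisfies $\Pr[S\cap Z=\varnothing]\le e^{-y(Z)}-c_0V$.*

*Proof.* By Fact 9,

$$\Pr[S\cap Z=\varnothing]\le\mathbb E\big[2^{-|X_1\cap Z|}\,2^{-|X_2\cap Z|}\big].\tag{7}$$

By Cauchy–Schwarz and Lemma 10, this is at most $\mathbb E\,4^{-|X\cap Z|}\le e^{-3y(Z)/4}$.

Now let $y(Z)\le2$. The potential is a supermartingale by Lemma 12, and $\sigma$ is determined by time $T$. Hence $\mathbb E[2^{-|X_a\cap Z|}\mid\sigma^a]\le H(\sigma^a)$. The runs are independent given the bits, so the right side of (7) is at most

$$\mathbb E[H(\sigma^1)H(\sigma^2)]=\sum_{\mathcal A}(-\rho)^{|\mathcal A|}\widehat H(\mathcal A)^2\le(\mathbb EH)^2-\rho W+\rho^2\operatorname{Var}H.$$

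By (5) and $e^{-y(Z)/2}\ge1/e$,

$$(\mathbb EH)^2\le e^{-y(Z)/2}\big(e^{-y(Z)/2}-g\big)\le e^{-y(Z)}-g/e.$$

Substituting Lemma 14 and $\rho=1/20000$, we obtain

$$\Pr[S\cap Z=\varnothing]\le e^{-y(Z)}-\frac{\rho^2T}2\,V-\Big(\frac1e-242\rho-300\rho^2\Big)g.$$

The expression in parentheses is positive, and $\rho^2T/2=c_0$. □

Theorem 5 follows from Lemma 15 and the implementation in Section C.

### A.4 Putting everything together

Now let $y$ be a solution of the linear program in Section 3 with $\sum_pL_p\ge(1-\delta)\mathrm{OPT}$. For each point $p$, let $r_p$ be the least radius for which the ball $\mathcal B_p=\{i\in\mathcal U:d(i,p)\le r_p\}$ has mass at least $1/2$. Put $v_p=\phi(r_p)$.

Process the points in non-decreasing order of $r_p$. While the ungrouped part of $\mathcal B_p$ has mass at least $1/4$, take an inclusion-minimal subset of it with mass at least $1/4$. Make this subset a group, with *leader* $p$. Each group is a single element or has mass below $1/2$, so its mass lies in $[1/4,1]$.

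Apply Theorem 5 to $y$ and these groups, and let $S$ be the output.

Call a group a *neighbor* of $p$ if it meets $\mathcal B_p$ and was created by the end of $p$'s turn. Let $J_p$ be the number of neighbors. Together, the neighbors contain at least $1/4$ of a unit of mass from $\mathcal B_p$, so $J_p\ge1$. The leader of each neighbor has radius at most $r_p$. By the triangle inequality, that leader is within $2r_p$ of $p$, and every center in the neighbor is within $3r_p$ of $p$.

**Lemma 16.** *Let $h_p(v)=\Pr[S\cap Z_p(v)\ne\varnothing]$.*

1. *If $v>v_p$, then $h_p(v)\ge\frac34F_p(v)-\delta$.*
2. *If $v\le v_p$, then $h_p(v)\ge(1-\frac1e)F_p(v)+\frac{c_0}{16J_p}-\delta$.*
3. *If $v\le\eta_\phi v_p$, then $h_p(v)\ge1-\frac2{J_p}-\delta$.*

*Proof.* Write $Z=Z_p(v)$.

In case 1, every center of $Z$ is at distance less than $r_p$ from $p$, so $y(Z)<1/2$. Apply Theorem 5(b) and the inequality $1-e^{-x}\ge3x/4$ for $0\le x\le1/2$.

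In case 2, $Z\supseteq\mathcal B_p$. Cauchy–Schwarz over the neighbors gives $\sum_Qy(Z\cap Q)^2\ge1/(16J_p)$. If $y(Z)\le3/2$, apply Theorem 5(b) and $1-e^{-x}\ge(1-1/e)\min\{1,x\}$. Otherwise apply Theorem 5(a) and $e^{-9/8}<1/e-c_0$.

In case 3, $\phi(3r_p)\ge\eta_\phi v_p\ge v$. So $Z$ contains every neighbor, and $y(Z)\ge J_p/4$. Apply Theorem 5(a) and $Je^{-3J/16}\le16/(3e)<2$. □

*Proof of Theorem 2.* Let $\eta=\min\{\eta_\phi,\eta_0\}$ and $\alpha=1-(1-\eta)/e$, so that $\alpha\le3/4$. Since $32\eta_0\le(1-\eta_0)c_0$, we have

$$\eta v_p\cdot\frac2{J_p}\le(1-\eta)v_p\cdot\frac{c_0}{16J_p}.$$

Thus the gain on the levels $(\eta v_p,v_p]$ pays for the failures on $(0,\eta v_p]$. The sets $Z_p(v)$ are empty for $v>\mathrm{OPT}$. Integrating Lemma 16 in (1) therefore gives

$$\begin{aligned}
\mathbb E\,\phi(d(S,p))+\delta\,\mathrm{OPT}&\ge\eta v_p+\Big(1-\frac1e\Big)\int_{\eta v_p}^{v_p}F_p+\frac34\int_{v_p}^\infty F_p\\
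&\ge\frac{\eta v_p}e+\Big(1-\frac1e\Big)\int_0^{v_p}F_p+\frac34\int_{v_p}^\infty F_p\\
&\ge\alpha L_p.
\end{aligned}$$

The last two steps use $F_p\le1$. Sum over $p$ and take $\delta=\epsilon/(|P|+1)$. □

*Proof of Theorem 4.* If $\gamma_\phi=0$, use the greedy algorithm. Otherwise fix a rational $\gamma\in[\gamma_\phi/2,\gamma_\phi]$ and put $\lambda=c_0\gamma/2400$.

Compute $S$ as above for the uniform matroid of rank $k\le n$. Independently of $S$, mark each group independently with probability $\lambda$. Let $S'$ consist of $S$ and the leaders of the marked groups. These leaders are candidate centers because $P\subseteq\mathcal U$. Output a uniformly random $k$-element subset $S''$ of $S'$.

*The gain from the leaders.* For $v\le\gamma v_p$, the leader of every neighbor of $p$ lies in $Z_p(v)$. Let $h$ be the bound in case 2 of Lemma 16 without the term $-\delta$, and note that $h\le2/3$. Then $S'$ meets $Z_p(v)$ with probability at least

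$$1-(1-h+\delta)e^{-\lambda J_p}\ge h+\tfrac13\big(1-e^{-\lambda J_p}\big)-\delta.$$

Next, we claim that

$$\frac{c_0}{16J_p}+\frac\gamma3\big(1-e^{-\lambda J_p}\big)\ge5\lambda.$$

If $J_p\le30/\gamma$, the first term is at least $c_0\gamma/480=5\lambda$. Otherwise $1-e^{-\lambda J_p}\ge1-e^{-30\lambda/\gamma}\ge15\lambda/\gamma$, and the second term suffices.

Integrating over all levels, with Lemma 16 for $v>\gamma v_p$, gives

$$\mathbb E\,\phi(d(S',p))+\delta\,\mathrm{OPT}\ge5\lambda v_p+\Big(1-\frac1e\Big)\int_0^{v_p}F_p+\frac34\int_{v_p}^\infty F_p\ge\Big(1-\frac1e+5\lambda\Big)L_p.$$

*The loss from subsampling.* Given $S'$, each point keeps its nearest center with probability $k/|S'|$. Hence

$$\mathrm{OPT}\ge\mathbb E[f(S'')\mid S']\ge\frac k{|S'|}f(S').$$

It follows that $f(S')-\mathbb E[f(S'')\mid S']\le(|S'|-k)\,\mathrm{OPT}/k$. There are at most $4k$ groups, so $\mathbb E|S'|-k\le4k\lambda$, and the expected loss is at most $4\lambda\,\mathrm{OPT}$.

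With $\delta=\lambda/(2|P|+2)$, the ratio is at least $1-1/e+\lambda/2$. We may take $c_1=c_0/9600$. □

## B Tight hardness

*Proof of Theorem 3.* Feige [Fei98, Theorem 5.3 and its proof] showed that, for every fixed $\zeta>0$, it is NP-hard to distinguish the following two kinds of Max $k$-Cover instances:

- some $k$ sets cover all the elements;
- any $k$ sets cover at most a $1-1/e+\zeta$ fraction of the elements.

Take $\zeta=\epsilon/2$. Since $\eta_\phi+\zeta<1$, there is a rational $x>0$ with $\phi(x)>0$ and $\phi(3x)\le(\eta_\phi+\zeta)\phi(x)$.

Let $P$ be the elements and $\mathcal U$ the sets. A set is at distance $x$ from each of its elements and at distance $3x$ from every other element. Two distinct sets, or two distinct elements, are at distance $2x$. This is a metric, because $2x\le x+x$ and $3x\le x+2x$.

In the first case, $\mathrm{OPT}=|P|\phi(x)$. In the second case,

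$$\frac{\mathrm{OPT}}{|P|\phi(x)}\le1-\Big(\frac1e-\zeta\Big)(1-\eta_\phi-\zeta)<1-\frac{1-\eta_\phi}e+\epsilon.$$

An algorithm with the stated ratio would therefore distinguish the two cases. □

The value of a solution never exceeds $\mathrm{OPT}$, and the last inequality has constant slack. So a randomized algorithm with this ratio in expectation would, after repetition, place NP in BPP.

## C Omitted proofs

*Proof of Theorem 5.* We first find $\theta$ such that the marginals $y^\theta$ of $\mu_\theta$ are close to the given $y$. Consider the convex function

$$\Psi(\theta)=\ln\sum_B\exp\langle\theta,\mathbf 1_B-y\rangle.$$

It is nonnegative, because $y$ is a convex combination of bases, and $\Psi(0)\le n$. Its gradient is $y^\theta-y$. Its Hessian is the covariance matrix of $\mu_\theta$, which has norm at most $n$.

Put $\zeta=\delta/(20n)$ and start at $\theta=0$. Using Fact 8, compute an empirical estimate $w$ of the gradient with Euclidean error at most $\zeta/4$. If $\|w\|_2\le\zeta$, stop. Otherwise replace $\theta$ by $\theta-w/n$. This lowers $\Psi$ by at least

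$$\frac{\langle\nabla\Psi,w\rangle}n-\frac{\|w\|_2^2}{2n}\ge\frac{\zeta^2}{4n}.$$

There are thus at most $4n^2/\zeta^2$ steps, and $\|\theta\|_\infty$ remains polynomial. With polynomially many samples, all the estimates are accurate except with probability $\delta/4$. If the bound on the number of steps is exceeded, we output an arbitrary base. When the estimates are accurate, the final $\theta$ satisfies $\|y^\theta-y\|_1\le\delta/10$.

In particular, $y^\theta(Q)\le2$ for every group, and $y^\theta(Z)\le2$ whenever $y(Z)\le3/2$. So Lemma 15 applies to $\mu_\theta$. Replacing $y^\theta$ by $y$ changes each of its bounds by at most $\delta/2$.

It remains to simulate the two runs. Given the bits, generate all clock rings up to time $T$. Their expected number is $O(n)$. The probabilities used at a ring are $O(1)$-Lipschitz functions of $y^I$ in the $\ell_1$ norm. We estimate $y^I$ to inverse-polynomial accuracy by applying Fact 8 to the contraction by $I$.

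At time $T$, complete $I_T$ with one sample from $\mu_\theta$ conditioned on containing $I_T$. By the proof of Lemma 11, this has the same law as continuing the process.

With sufficiently accurate estimates and polynomially many bits of precision, the simulation is within total variation distance $\delta/4$ of the exact procedure. The three errors add up to at most $\delta$. □
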